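# A Universal Depth Law for Certified Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz networks are certified by combining bounds on their parts, through a product of spectral norms or a semidefinite program. We determine how much this costs at a given depth, and whether better parts can lower the cost. On $N$ randomly labeled points in dimension $d$, the best radius certified at depth $L$ and unlimited width is $\Theta(\min\{1,\sqrt{\log L/k}\})$, where $k=\log N/\log(ed/\log N)$, although a constant robust radius is attainable. The limit holds even if every "neuron" is a network of size $N^{1/11}$ whose exact Lipschitz constant is known. Standard activations attain it. For uniform approximation of 1-Lipschitz functions at polynomial or larger depth, the optimal certificate is $\Theta(\sqrt{1+d/\log L})$.

## 1 Introduction

> "*The whole is something besides the parts.*"

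A classifier with margin $\gamma$ and Lipschitz constant $\Lambda$ is robust to perturbations of size below $\gamma/\Lambda$. Computing the Lipschitz constant of a network is NP-hard (Virmaux & Scaman, 2018). In practice, one therefore bounds the constants of small parts and combines the bounds.

Networks certified in this way lose expressive power, and two remedies have been pursued. One is to certify larger parts jointly (Huster et al., 2018; Fazlyab et al., 2019). The other is to design better, often multivariate, activations (Anil et al., 2019; Singla et al., 2022; Neumayer et al., 2023).

How much can either remedy achieve? The available theory leaves three gaps: 1) universality theorems do not identify the best certificate at a given depth; 2) the known obstructions concern particular activations; 3) parameter counting says nothing once the network is wide enough.

We answer the question up to constant factors. Our contributions are the following.

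- We bound the certified radius of every network built from 1-Lipschitz modules of moderate complexity. The number of modules, the weights and the skip connections are unrestricted (Theorem 1).
- We match this bound at every depth above an absolute constant (Theorem 2). We also locate the dimension at which arbitrary multivariate activations begin to help (Proposition 3).
- We show that approximating all 1-Lipschitz functions costs a certificate of order $\sqrt{1+d/\log L}$. Orthogonal MaxMin networks attain it, and modules of size $e^{cd}$ do no better (Theorem 4).

## 2 Related work

Anil et al. (2019) proved universality of GroupSort networks under $\infty$-norm constraints and asked about the spectral norm. Neumayer et al. (2023) identified the most expressive coordinatewise activations and pointed to the different nature of multivariate ones. Murari et al. (2025) treated residual networks. Universality under Euclidean layerwise constraints was recently established by Goujon (2026) and Murari et al. (2026). The preprint *Depth Bounds for 1-Lipschitz Neural Networks* (2027) also concerns depth. We know it only from excerpts, and we claim no priority for the qualitative need for depth with standard activations. Our subject is the optimal rate over all choices of parts.

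Bubeck et al. (2021), Bubeck & Sellke (2021) and Shmalo (2026) relate the true Lipschitz constant of an interpolating network to its size. Their bounds vanish as the width grows. Norm-based generalization bounds use more than spectral norms (Bartlett et al., 2017; Golowich et al., 2018), which is unavoidable when the input dimension is unrestricted (Vardi et al., 2022).

Our proofs borrow several ideas. The lower bound uses a truncated noise operator as a pseudo-distribution, in the spirit of lower bounds for linear programs (Chan et al., 2013). It also uses the duality proof of the dense model theorem (Reingold et al., 2008), in the form of a law of large numbers for random sets (Artstein & Vitale, 1975). The construction factors a slack matrix nonnegatively, as in Yannakakis (1991). It turns the factorization into layers by the catalyst argument that Belovs & Yolcu (2023) gave for quantum query algorithms.

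## 3 Setup

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $d$ exceeds a sufficiently large absolute constant.

### 3.1 Networks and certificates

A *module* is a 1-Lipschitz map $\sigma:\mathbb R^g\to\mathbb R^g$. Maps with fewer inputs or outputs are padded with zeros. A *library* $\mathcal M$ is a nonempty set of modules.

A *depth-$L$ network over $\mathcal M$* has layers $\mathcal B_1,\dots,\mathcal B_L$ of arbitrary finite sizes. Unit $b$ computes $z_b=\sigma_b(p_b)$, where $\sigma_b\in\mathcal M$ and $p_b$ is an affine function of the input $x$ and the outputs of all earlier layers. The output $f(x)\in\mathbb R$ is an affine function of $x$ and all the $z_b$.

**Definition 1 (Certificate).** Replace $x$ and $z_b$ by free variables $\xi$ and $\zeta_b$, and let $\pi_b$ and $\varphi$ be the linear parts of $p_b$ and $f$. The network is *$\Lambda$-certified* if there are numbers $\tau_b\ge0$ such that
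$$\varphi^2+\sum_b\tau_b\big(\|\pi_b\|^2-\|\zeta_b\|^2\big)\le\Lambda^2\|\xi\|^2\qquad\text{for all }\xi,(\zeta_b).\tag{1}$$

Substituting the increments between two inputs shows that $f$ is then $\Lambda$-Lipschitz.

**Remark 1.** A feedforward network with weights $W_1,\dots,W_{L+1}$ is $\prod_j\|W_j\|$-certified: take $\tau_b=\prod_{j>\ell}\|W_j\|^2$ on layer $\ell$, and (1) telescopes.

An activation with slopes in $[0,1]$ equals $(p+\sigma(p))/2$ for a 1-Lipschitz $\sigma$. With this substitution, (1) is LipSDP with diagonal multipliers (Fazlyab et al., 2019). It thus covers the layers of Meunier et al. (2022), Araujo et al. (2023) and Wang & Manchester (2023). Computing the exact Lipschitz constant of a subnetwork amounts to treating it as one module.

An *orthogonal MaxMin network* is a feedforward network whose only module is $(u,v)\mapsto(\max\{u,v\},\min\{u,v\})$ and whose weight matrices have orthonormal rows or columns. It is 1-certified.

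### 3.2 Assumptions on the data and the library

**(A1) Random data.** *The points $x_1,\dots,x_N$ are uniform in $\{\pm d^{-1/2}\}^d$ and the labels $y_i$ are uniform signs, all independent, with $d\le N\le e^{d/400}$.*

Define
$$\alpha:=\log\frac{ed}{\log N}>6.9,\qquad k:=\frac{\log N}{\alpha}\ge1 .$$
If $N=d^j$ for fixed $j$, then $k\to j$. If $N=e^{\Theta(d)}$, then $k=\Theta(d)$. The *certified radius* of a $\Lambda$-certified network is $\min_iy_if(x_i)/\Lambda$.

By Hoeffding's inequality, with probability at least $1-1/N$,
$$\max_{i\ne j}|\langle x_i,x_j\rangle|\le\mu:=\sqrt{6(\log N)/d}\le 1/8.\tag{2}$$
On this event the caps $\{x:\|x\|\le1,\ \langle x_i,x\rangle>3/4\}$ are disjoint, because $\|x_i+x_j\|\le3/2$. Hence, as in Bubeck et al. (2021), the one-hidden-layer network
$$f^\star(x):=\sum_iy_i\big(\langle x_i,x\rangle-\tfrac34\big)_+\tag{3}$$
is 1-Lipschitz on the unit ball and has margin $1/4$.

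Some restriction on the library is necessary, since a single module could otherwise imitate $f^\star$. Weights and biases let a unit use its module at any location and scale, so we consider the rescaled maps
$$\mathcal M^\circ:=\Big\{u\mapsto\tfrac1s\big(\sigma(p+su)-\sigma(p)\big):\ \sigma\in\mathcal M,\ p\in\mathbb R^g,\ s>0\Big\}.$$
Let $H(\eta)$ be the logarithm of the least number of cells in a partition of $\mathcal M^\circ$ into sets of diameter at most $\eta$, in the supremum norm over the unit ball.

**(A2) Library.** *The library does not depend on the data, $g\le\sqrt N$, and $H(\eta)\le\sqrt N$ for $\eta:=\max\{1/(Lk),\,N^{-1/200}\}$.*

Each unit may choose its module after seeing the data. The assumption does not limit the number of units.

**Lemma 1.** *Each of the following libraries satisfies (A2).*

1. *All 1-Lipschitz maps of $\mathbb R^g$, where $g\le\max\{2,\ \log N/(4\log(12Lk))\}$.*
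2. *All 1-Lipschitz maps computed by circuits with at most $N^{1/11}$ inputs, outputs and gates. A gate is an arbitrary real constant, an arithmetic operation, an exponential, or a maximum of two numbers.*

The first library contains all 1-Lipschitz scalar activations and MaxMin. The second contains sorting of large groups, Lipschitz attention blocks, and ReLU networks divided by their exact Lipschitz constants. The proof is in §C.

## 4 Certified Robust Classification

### 4.1 A limit for every library

**Theorem 1.** *Fix $L\ge1$ and assume (A1) and (A2). With probability at least $1-N^{-1/2}$, every $\Lambda$-certified depth-$L$ network $f$ over $\mathcal M$ satisfies*
$$\frac1N\sum_{i=1}^Ny_i\big(f(x_i)-f(0)\big)\le35\,\Lambda\sqrt{\frac{\log 2L}{k}},$$
*and its certified radius is at most $35\sqrt{\log(2L)/k}$.*

Two special cases show the scale. With $N=d^j$ points and fixed depth, the radius is $O(1/\sqrt j)$. With exponentially many points, a constant radius requires depth $e^{\Omega(d)}$. In both cases (3) has constant robust radius with one hidden layer.

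The proof, in §A, measures how much a signal disagrees across the edges of a weighted graph on the sample. The inputs disagree little on this graph, while random labels disagree strongly. If all weights were nonnegative, no module could increase the disagreement. Our graph has negative weights, but we show that a module from a library satisfying (A2) can barely exploit them. Its gain is proportional to the squared norm of its input, so the gains add up without a factor for the width.

### 4.2 Matching constructions

**Theorem 2.** *Assume (A1) and (2), and let $L\ge10^7$. For every labeling, one layer of cosine units followed by an orthogonal MaxMin network of depth $L-1$ attains certified radius at least*
$$\frac1{200}\min\Big\{1,\sqrt{\frac{\log L}{k}}\Big\}.$$
*If $L\ge10^7k^2$, an orthogonal MaxMin network of depth $L$ attains this radius by itself.*

The radius is at most 1 when both labels occur. Theorems 1 and 2 therefore give the law
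$$\text{optimal certified radius}=\Theta\big(\min\{1,\sqrt{\log L/k}\}\big)$$
for every $L\ge10^7$ and every library that satisfies (A2) and contains cosine and MaxMin. Theorem 2 is proved in §B.

Activations of sufficiently large dimension do escape the law.

**Proposition 3.** *Assume (2). One layer of arbitrary $g$-dimensional modules attains certified radius at least $N^{-2/g}/20$.*

*Proof.* Let $G$ be a $g\times d$ matrix with independent $\mathcal N(0,1/g)$ entries, and let $\delta=e^{-1/2}N^{-2/g}$. For a unit vector $v$, the Chernoff bound gives $\Pr(\|Gv\|\le\delta)\le(e\delta^2)^{g/2}=N^{-2}$. The $x_i$ are at mutual distance at least 1, so the points $Gx_i$ are $\delta$-separated with probability at least $1/2$.

In that case, Lipschitz extension gives a 1-Lipschitz function $\sigma_G$ with $\sigma_G(Gx_i)=\delta y_i/2$. Otherwise set $\sigma_G=0$.

By the law of large numbers there are $G_1,\dots,G_n$, at least a third of them separating, with $\frac1n\sum_lG_l^\top G_l\preceq4I$. The network $\frac1n\sum_l\sigma_{G_l}(G_lx)$ has margin at least $\delta/6$. It is 2-certified with $\tau_l=1/n$. ∎

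For $L\le k^{O(1)}$ and large $k$, the critical dimension is thus $g=\Theta(\log N/\log k)$. Below a small multiple of this value, Theorem 1 applies. Once $g\ge8\log N/\log k$, a single layer attains radius $k^{-1/4}/20$.

## 5 Certified Approximation

Let $\Lambda^\star(\mathcal M,L,\varepsilon)$ be the infimum of all $\Lambda$ such that every 1-Lipschitz function on the unit ball of $\mathbb R^d$ is uniformly within $\varepsilon$ of a $\Lambda$-certified depth-$L$ network over $\mathcal M$.

**Theorem 4.** *Let $0<\varepsilon\le1/8$.*

1. *If $\mathcal M$ satisfies (A2) with $N=\lfloor e^{d/400}\rfloor$, then $\Lambda^\star\ge c\sqrt{1+d/\log 2L}$. The hard function is a one-hidden-layer ReLU network.*
2. *If $\mathcal M$ contains MaxMin and $L\ge(d/\varepsilon)^C$, then $\Lambda^\star\le C\sqrt{1+d/\log L}$. A scalar multiple of an orthogonal MaxMin network suffices.*

*Proof of part 1.* Fix data for which both (2) and Theorem 1 hold. A network within $1/8$ of (3) has margin at least $1/8$. Hence $\Lambda\ge1/8$ and $\Lambda\ge\frac1{280}\sqrt{k/\log2L}$, where $k=\Theta(d)$. ∎

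Part 2 is proved in §B. Table 1 places the results next to earlier work.

| Reference | Setting | Guarantee |
|---|---|---|
| Goujon (2026) | Norm-constrained ReLU, unbounded depth | Universality |
| This work | Any library with (A2) and MaxMin, depth $L\ge(d/\varepsilon)^C$ | $\Lambda^\star=\Theta(\sqrt{1+d/\log L})$ |
| Bubeck & Sellke (2021) | Random labels, $P$ bounded parameters in total | Lipschitz constant $\tilde\Omega(\sqrt{Nd/P})$ |
| This work | Random labels, unit margin, unlimited width | Optimal certificate $\Theta(\sqrt{1+k/\log L})$ |

*Table 1: Guarantees for approximation (top) and for fitting random labels (bottom).*

**Depth.** For a budget $\Lambda\ge C$, depth $\exp(\Omega(d/\Lambda^2))$ is necessary and depth $(d/\varepsilon)^C\exp(O(d/\Lambda^2))$ is sufficient.

**Activations.** At polynomial depth and fixed accuracy, MaxMin achieves $\Lambda=O(\sqrt{d/\log d})$. No activation on $cd/\log d$ coordinates, fixed or learned, improves this by more than a constant factor.

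**Joint certification.** The rate stays the same if exact Lipschitz constants are available for all subnetworks of size $e^{cd}$.

## 6 Discussion

In the worst case, the loss in certified networks comes from combining Euclidean bounds on their parts. Better parts and more width change the optimal rate only by a constant, and depth improves it only by $\sqrt{\log L}$.

The results have limits. They concern scalar outputs and certificates of the form (1), so they do not cover randomized smoothing or networks with $\infty$-norm hidden layers. The constructions are very wide. The full factor $\sqrt{d/\log L}$ is witnessed by a function of exponential size, and structured data may be much easier than random labels.

# Appendices

## A Analysis of the lower bound

If $k<400\log2L$, Theorem 1 is immediate. The correlation is at most $\Lambda$, and so is the margin when both labels occur. We therefore assume $k\ge400\log2L$.

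### A.1 Definitions and inequalities

Set
$$r:=\lfloor k/200\rfloor\ge1,\qquad \rho:=1-\frac{200\log2L}{k}\ge\frac12,\qquad D:=\sum_{j\le r}\binom dj .$$
We use three estimates.

- Since $L\le N^{1/400}$ and $k\le\log N$, the accuracy in (A2) is $\eta=1/(Lk)\ge N^{-1/200}$. Also $\eta\le1/200$ and $6\eta\le1-\rho$.
- Since $r+2\ge k/200$, we have $\rho^{r+2}\le1/(2L)$.
- Since $\log D\le r\log(ed/r)\le\frac k{200}(\log200+\alpha+\log\alpha)\le\frac{3}{200}\log N$, we have $D\le N^{1/20}$.

For $T\subseteq[d]$, let $\chi_T(x)=\prod_{j\in T}\sqrt d\,x^{(j)}$. Let $\Phi(x)=(\chi_T(x))_{|T|\le r}$, so that $\|\Phi(x)\|=\sqrt D$ on the cube.

A *signal* is a list $u=(u_1,\dots,u_N)$ of vectors. Define
$$\|u\|_N^2:=\frac1N\sum_i\|u_i\|^2,\qquad \hat u_T:=\frac1N\sum_i\chi_T(x_i)u_i,\qquad \hat u:=(\hat u_T)_{|T|\le r}.$$
The *disagreement* of the signal is
$$\mathcal E(u):=\|u\|_N^2-\sum_{|T|\le r}\rho^{|T|+1}\|\hat u_T\|^2 .$$
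This is one quadratic form on $\mathbb R^N$, summed over the coordinates of $u$.

For the input signal $x=(x_i)$, the $j$th coordinate of $\hat x_{\{j\}}$ equals $d^{-1/2}$. Hence
$$\mathcal E(x)\le1-\rho^2\le400\log(2L)/k.\tag{4}$$

Now let $(X,U)$ be a finitely supported random pair with $X$ uniform on the cube. Put
$$\hat U_T:=\mathbb E[\chi_T(X)U],\qquad \mathcal E_j(U):=\mathbb E\|U\|^2-\sum_{|T|\le j}\rho^{|T|+1}\|\hat U_T\|^2 .$$
By Bessel's inequality, $\sum_T\|\hat U_T\|^2\le\mathbb E\|U\|^2$.

### A.2 Lemmas

We first treat the whole cube and then transfer the result to the sample.

**Lemma 2 (Contraction on the cube).** *If $\sigma$ is 1-Lipschitz, $\sigma(0)=0$ and $V=\sigma(U)$, then $\mathcal E_r(V)\le(1+1/L)\,\mathcal E_r(U)$.*

*Proof.* Obtain $X'$ from $X$ by flipping each coordinate independently with probability $(1-\rho)/2$. Given $(X,U,X')$, draw $U'$ from the conditional law of $U$ at the point $X'$. The Fourier formula for the noise operator (O'Donnell, 2014, §2.4) gives $\mathbb E\langle U,U'\rangle=\sum_T\rho^{|T|}\|\hat U_T\|^2$. Therefore
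$$\mathcal E_d(U)=(1-\rho)\,\mathbb E\|U\|^2+\tfrac\rho2\,\mathbb E\|U-U'\|^2 .$$
Applying $\sigma$ increases neither term. Thus $\mathcal E_d(V)\le\mathcal E_d(U)\le\mathcal E_r(U)$.

Let $h=\sum_{|T|>r}\|\hat V_T\|^2$. Bessel's inequality gives $\mathcal E_d(V)\ge(1-\rho^{r+2})h\ge h/2$. Hence
$$\mathcal E_r(V)\le\mathcal E_d(V)+\rho^{r+2}h\le(1+1/L)\,\mathcal E_d(V).\qquad∎$$

**Lemma 3 (One module on the sample).** *Fix $\sigma\in\mathcal M^\circ$. With probability at least $1-e^{-N^{0.8}}$, every signal $u$ in $\mathbb R^g$ with $\|u\|_N=1$ satisfies*
$$\|\hat u\|^2\le1+6\eta,\qquad \mathcal E(\sigma(u))\le(1+1/L)\,\mathcal E(u)+18\eta .$$

*Proof.* **Step 1: a model on the cube.** Let $R=\sqrt D/\eta$, and let $\Omega\subset\mathbb R^g$ be the closed ball of radius $R$. For $a\in\Omega$, define
$$Z(x,a):=\big(\Phi(x)\otimes a,\ \Phi(x)\otimes\sigma(a),\ \|a\|^2,\ \|\sigma(a)\|^2\big)\in\mathbb R^{2gD+2}.$$
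Its norm is at most $B:=2R^2$. For $\|w\|\le1$, the function $h(x,w):=\max_{a\in\Omega}\langle w,Z(x,a)\rangle$ is bounded by $B$ in absolute value and is $B$-Lipschitz in $w$.

Apply Hoeffding's inequality on an $\eta/(4B)$-net of the unit ball. This gives
$$\frac1N\sum_ih(x_i,w)\le\mathbb E\,h(X,w)+\eta\qquad\text{for all }\|w\|\le1,\tag{5}$$
except with probability at most
$$(12B/\eta)^{2gD+2}\exp\Big(-\frac{N\eta^6}{32D^2}\Big)\le\exp\Big(CN^{0.55}\log N-\frac{N^{0.87}}{32}\Big)\le e^{-N^{0.8}} .$$

Assume (5). The Minkowski average $\mathcal K=2^{-d}\sum_x\operatorname{conv}Z(x,\Omega)$ is compact and convex, with support function $\mathbb E\,h(X,w)$. For any $a_1,\dots,a_N\in\Omega$, the point $z=\frac1N\sum_iZ(x_i,a_i)$ satisfies
$$\operatorname{dist}(z,\mathcal K)=\max_{\|w\|\le1}\big(\langle w,z\rangle-\mathbb E\,h(X,w)\big)\le\eta .$$
So there is a finitely supported pair $(X,U)$, with $X$ uniform, such that
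$$\Big\|\frac1N\sum_iZ(x_i,a_i)-\mathbb E\,Z(X,U)\Big\|\le\eta.\tag{6}$$

**Step 2: large entries.** Given $u$, set $u_i'=u_i\mathbf 1\{\|u_i\|\le R\}$ and $u''=u-u'$. Since $\sigma(0)=0$, the signal $v=\sigma(u)$ equals $\sigma(u')+\sigma(u'')$, and the two parts have disjoint supports.

We have $\frac1N\sum_i\|u_i''\|\le1/R$. Hence the coefficient vectors of $u''$ and $\sigma(u'')$ have norm at most $\sqrt D/R=\eta$.

Apply (6) with $a_i=u_i'$, and let $V=\sigma(U)$. Write $\hat U,\hat V$ for the coefficients of degree at most $r$. Then
$$\|\hat u-\hat U\|\le2\eta,\qquad\|\hat v-\hat V\|\le2\eta,\qquad\|\hat U\|^2,\|\hat V\|^2\le\mathbb E\|U\|^2\le1+\eta .$$
In particular, $\|\hat u\|^2\le(1+2.5\eta)^2\le1+6\eta$.

**Step 3: comparison.** The weighted sums in $\mathcal E(u)$ and $\mathcal E_r(U)$ differ by at most $2\eta(\|\hat u\|+\|\hat U\|)\le5\eta$. By (6), $\|u'\|_N^2$ and $\mathbb E\|U\|^2$ differ by at most $\eta$. The same bounds hold for $v$ and $V$. Since $\|\sigma(u'')\|_N\le\|u''\|_N$,
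$$\mathcal E_r(U)+\|u''\|_N^2\le\mathcal E(u)+6\eta,\qquad \mathcal E(v)\le\mathcal E_r(V)+\|u''\|_N^2+6\eta .$$
Lemma 2 now gives $\mathcal E(v)\le(1+1/L)(\mathcal E(u)+6\eta)+6\eta$, which implies the claim. ∎

**Lemma 4 (All modules).** *With probability at least $1-1/N$, the following hold.*

1. *Every signal satisfies $\|\hat u\|\le2\|u\|_N$ and $0\le\mathcal E(u)\le\|u\|_N^2$.*
2. *For all $\sigma\in\mathcal M$, all $p\in\mathbb R^g$ and all signals $u$ in $\mathbb R^g$, the signal $v_i=\sigma(p+u_i)-\sigma(p)$ satisfies*
$$\mathcal E(v)\le(1+1/L)\,\mathcal E(u)+24\eta\|u\|_N^2 .$$

*Proof.* Fix a partition of $\mathcal M^\circ$ as in (A2). If $\sigma\in\mathcal M^\circ$, then $2^{-j}\sigma(2^j\,\cdot)\in\mathcal M^\circ$. Define the *type* of $\sigma$ as the list of cells containing these maps for $0\le j\le\lceil\log_2\sqrt N\rceil$.

There are at most $\exp(C\sqrt N\log N)$ types. Choose one representative of each before drawing the data. Lemma 3 holds for all representatives with probability at least $1-1/N$.

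Part 1 follows from Lemma 3 coordinate by coordinate, because $\rho(1+6\eta)\le1$.

For part 2, the case $u=0$ is trivial. Otherwise rescale by $s=\|u\|_N$, so that $\|u\|_N=1$ and $v=\sigma(u)$ with $\sigma\in\mathcal M^\circ$. Let $\sigma'$ be the representative of $\sigma$. We have $\|u_i\|\le\sqrt N$. Taking the least $j\ge0$ with $\|u_i\|\le2^j$ gives
$$\|\sigma(u_i)-\sigma'(u_i)\|\le2^j\eta\le\eta\max\{1,2\|u_i\|\}.$$
Hence $\|\sigma(u)-\sigma'(u)\|_N\le3\eta$. Both signals have norm at most 1, so by part 1 their disagreements differ by at most $6\eta$. Apply Lemma 3 to $\sigma'$. ∎

### A.3 Proof of Theorem 1

Since $\mathbb E\|\hat y\|^2=D/N$, Markov's inequality gives $\|\hat y\|\le\eta$ except with probability $N^{-0.94}$. Assume this event and that of Lemma 4.

Consider the signals
$$u_b=\big(p_b(x_i)-p_b(0)\big)_i,\qquad v_b=\big(z_b(x_i)-z_b(0)\big)_i,\qquad \bar f=\big(f(x_i)-f(0)\big)_i .$$
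Regard the output as a layer $L+1$ with one unit, for which $\pi_b=\varphi$, $u_b=\bar f$ and $\tau_b=1$.

In (1), set $\zeta_b=0$ on all layers from $\ell$ onward and drop the nonnegative terms after layer $\ell$. For each $\ell\le L+1$ this gives
$$\sum_{b\in\mathcal B_\ell}\tau_b\|\pi_b\|^2\le\Lambda^2\|\xi\|^2+\sum_{j<\ell}\sum_{b\in\mathcal B_j}\tau_b\big(\|\zeta_b\|^2-\|\pi_b\|^2\big).$$
The difference of the two sides is a sum of squares of linear forms. The inequality therefore persists when each scalar variable is replaced by a vector in $\mathbb R^N$ and squaring is replaced by a positive semidefinite form $Q$. Substituting $\xi=x$ and $\zeta_b=v_b$ turns $\pi_b$ into $u_b$, so
$$\sum_{b\in\mathcal B_\ell}\tau_bQ(u_b)\le\Lambda^2Q(x)+\sum_{j<\ell}\sum_{b\in\mathcal B_j}\tau_b\big(Q(v_b)-Q(u_b)\big).\tag{7}$$

First take $Q=\|\cdot\|_N^2$. The modules are 1-Lipschitz, so $\sum_{b\in\mathcal B_\ell}\tau_b\|u_b\|_N^2\le\Lambda^2$ for every layer, whatever its width.

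Next take $Q=\mathcal E$, and let $e_\ell$ be the left side of (7). By Lemma 4, (4) and $L\eta=1/k$,
$$e_\ell\le A+\frac1L\sum_{j<\ell}e_j,\qquad A:=\Lambda^2\,\frac{400\log2L+24}{k}.$$
Induction gives $e_\ell\le A(1+1/L)^{\ell-1}$. In particular,
$$\sqrt{\mathcal E(\bar f)}\le\sqrt{eA}\le34.5\,\Lambda\sqrt{\log(2L)/k}.$$

Write $\mathcal E(\cdot,\cdot)$ for the associated bilinear form. By Cauchy–Schwarz, $\mathcal E(y)\le1$ and $\|\bar f\|_N\le\Lambda$,
$$\frac1N\sum_iy_i\bar f_i=\mathcal E(y,\bar f)+\sum_{|T|\le r}\rho^{|T|+1}\hat y_T\hat{\bar f}_T\le\sqrt{\mathcal E(\bar f)}+2\eta\Lambda .$$

It remains to bound the margin. Both labels occur, because $|\hat y_\emptyset|\le\eta$. If the margin is positive, then $f$ vanishes somewhere in the unit ball, so $|f(0)|\le\Lambda$. Hence
$$\min_iy_if(x_i)\le\frac1N\sum_iy_i\bar f_i+\hat y_\emptyset f(0)\le\sqrt{\mathcal E(\bar f)}+3\eta\Lambda .$$
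Both claims follow from $3\eta\le3/k\le\frac12\sqrt{\log(2L)/k}$. ∎

## B Analysis of the constructions

### B.1 Definitions and inequalities

For a finite matrix $S$, let $\gamma_2(S)$ be the infimum of $\max_i\|a_i\|\cdot\max_j\|b_j\|$ over factorizations $S_{ij}=\langle a_i,b_j\rangle$. Define $\gamma_2^+(S)$ in the same way, using entrywise nonnegative vectors.

Both quantities are positively homogeneous and are unchanged by transposition and by padding with zeros. Concatenating balanced factors shows that they are subadditive. Tensoring factors shows that they are submultiplicative under the entrywise product $\circ$. Scalar functions act on matrices entrywise.

We use the following standard fact.

**(F)** The mean of an integrable random vector in $\mathbb R^n$ is a finite convex combination of its values.

By (F), a factorization by nonnegative $L^2$ functions can be replaced by a finite-dimensional nonnegative one with the same inner products and norms.

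**Lemma 5.** *Let $\Delta_{ij}=\|x_i-x_j\|^2$ for points in the unit ball, and let $\lambda>0$. Then*
$$\gamma_2^+(\Delta)\le10,\qquad\gamma_2^+(e^{-\lambda\Delta})\le1,\qquad\gamma_2^+(1-e^{-\lambda\Delta})\le5 .$$
*If the points lie in $\mathbb R^d$ and every row point is at distance at least $\delta$ from every column point, then*
$$\gamma_2(e^{-\lambda\Delta})\le2\cdot2^{d/4}e^{-\lambda\delta^2/4}.\tag{8}$$

*Proof.* Let $Z$ be a standard Gaussian vector and $u_i=\langle Z,x_i\rangle$. Then
$$\Delta_{ij}=2\,\mathbb E(u_i-u_j)_+^2=4\,\mathbb E\int_{\mathbb R}\big[(u_i-t)_+e^{t/2}\big]\big[\mathbf 1\{t>u_j\}e^{-t/2}\big]\,dt .$$
The two factors have squared norms $2\mathbb Ee^{u_i}\le2\sqrt e$ and $\mathbb Ee^{-u_j}\le\sqrt e$. Thus $\gamma_2^+(\Delta)\le4\sqrt{2e}<10$, in any dimension.

Let $\psi_i$ be the square root of the density of $\mathcal N(x_i,I/(8\lambda))$. These are nonnegative unit vectors in $L^2$, and
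$$e^{-\lambda\Delta_{ij}}=\langle\psi_i,\psi_j\rangle,\qquad1-e^{-\lambda\Delta_{ij}}=\tfrac12\|\psi_i-\psi_j\|^2 .$$
This gives the next two bounds.

For (8), let $O$ be the set of points at distance less than $\delta/2$ from some row point. Split $\langle\psi_i,\psi_j\rangle$ into the integrals over $O$ and $O^c$. For rows $i$ and columns $j$, both $\|\psi_i\mathbf 1_{O^c}\|^2$ and $\|\psi_j\mathbf 1_O\|^2$ are at most
$$\Pr\big(\|Z\|^2\ge2\lambda\delta^2\big)\le2^{d/2}e^{-\lambda\delta^2/2}.$$
Each of the two resulting matrices has $\gamma_2$ at most the square root of this number. ∎

### B.2 Lemmas

The first lemma turns a factorization into a network.

**Lemma 6 (From factorizations to layers).** *Let $x_1,\dots,x_n$ lie in the unit ball and let $w_1,\dots,w_n\in\mathbb R$. Suppose that*
$$\|x_i-x_j\|^2-(w_i-w_j)^2=S_{ij}+E_{ij},\tag{9}$$
*where $S$ has zero diagonal. For every $L\ge1$, some orthogonal MaxMin network $f$ of depth $L$ satisfies*
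$$\max_i|f(x_i)-w_i|^2\le\gamma_2(E)+\gamma_2^+(S)/L .$$

*Proof.* Write $S_{ij}=\langle a_i,b_j\rangle$ with nonnegative vectors of squared norm at most $2\gamma_2^+(S)$. Put $v_i=(a_i-b_i)/\sqrt8$. Since $S_{ii}=0$, the vectors $a_i$ and $b_i$ have disjoint supports. The entrywise absolute value is therefore $|v_i|=(a_i+b_i)/\sqrt8$, and
$$\|v_i-v_j\|^2-\big\||v_i|-|v_j|\big\|^2=\tfrac12(S_{ij}+S_{ji}).$$

The matrix $E$ also has zero diagonal. Write $E_{ij}=\langle a_i',b_j'\rangle$ with squared norms at most $2\gamma_2(E)$, and put $q_i^\pm=(a_i'\pm b_i')/\sqrt8$. Then
$$\|q_i^--q_j^-\|^2-\|q_i^+-q_j^+\|^2=\tfrac12(E_{ij}+E_{ji}).$$
Let $X_i=(x_i,q_i^+)$ and $Y_i=(w_i,q_i^-)$. Averaging (9) with its transpose gives
$$\|X_i-X_j\|^2+\big\||v_i|-|v_j|\big\|^2=\|Y_i-Y_j\|^2+\|v_i-v_j\|^2.\tag{10}$$

For $0\le\ell\le L$, define
$$s_i^\ell=\Big(\sqrt{1-\ell/L}\;X_i,\ \sqrt{\ell/L}\;Y_i,\ |v_i|/\sqrt L\Big),$$
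and let $\tilde s_i^\ell$ be the same vector with $v_i$ in place of $|v_i|$. By (10), the configurations $(s_i^{\ell-1})_i$ and $(\tilde s_i^\ell)_i$ have equal pairwise distances. Some affine isometry $U_\ell$ of the ambient space therefore maps the first to the second.

Let $J$ take absolute values in the last block and fix the other coordinates. The 1-Lipschitz map $JU_L\cdots JU_1$ sends $s_i^0$ to $s_i^L$. Define $f(x)$ by applying it to $(x,0)$ and reading the coordinate that holds $w_i$ in $s_i^L$. Then
$$|f(x_i)-w_i|^2\le\|s_i^0-(x_i,0)\|^2=\|q_i^+\|^2+\|v_i\|^2/L\le\gamma_2(E)+\gamma_2^+(S)/L .$$

To implement $J$ by one MaxMin layer, pair each coordinate $u$ with a zero coordinate. To compute $|u|$, rotate $(u,0)$ to $(u,-u)/\sqrt2$, apply MaxMin and rotate back. To keep $u$, add a bias that makes it positive for all inputs in the unit ball, apply MaxMin and subtract the bias. These rotations and shifts merge with the neighboring affine maps. ∎

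To obtain (9), we must subtract a constant from $\Delta$ while keeping a nonnegative factorization.

**Lemma 7 (Subtracting a constant).** *Let $\Delta$ be the matrix of squared distances between two finite subsets of the unit ball. Suppose that, for some $K,s>0$, we have $\gamma_2(e^{-\lambda\Delta})\le Ke^{-s\lambda}$ for all $\lambda>0$. Then for every $t>0$ and integer $m\ge1$ we can write $\Delta-t=S+E$ with*
$$\gamma_2^+(S)\le10\cdot36^m,\qquad\gamma_2(E)\le2t\,9^mK\,e^{-ms/(2t)} .$$

*Proof.* Consider the binomial tail
$$q(w):=\sum_{j=m}^{2m}\binom{2m}jw^j(1-w)^{2m-j}=\sum_{j=m}^{2m}\beta_jw^j .$$
Its coefficients satisfy $\sum_j|\beta_j|\le9^m$. Moreover,
$$c_m:=\int_0^\infty q(e^{-u})\,du\ge\int_0^1q(w)\,dw=\frac{m+1}{2m+1}\ge\frac12 .$$
Set $\bar\lambda=c_m/t\ge1/(2t)$ and
$$S:=\Delta\circ\frac1{\bar\lambda}\int_0^{\bar\lambda}\big(1-q(e^{-\lambda\Delta})\big)\,d\lambda .$$
Since $1-q(w)=\sum_{j<m}\binom{2m}jw^j(1-w)^{2m-j}$, Lemma 5 bounds $\gamma_2^+$ of the integrand by $(1+5)^{2m}$. With (F), this gives the bound on $S$.

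Substituting $u=\lambda\Delta_{ij}$ in each entry gives
$$S=\Delta-\frac1{\bar\lambda}\int_0^{\bar\lambda\Delta}q(e^{-u})\,du=\Delta-t+\frac1{\bar\lambda}\sum_{j=m}^{2m}\frac{\beta_j}{j}\,e^{-j\bar\lambda\Delta}.$$
The last term is $-E$. The hypothesis bounds its $\gamma_2$ by $\bar\lambda^{-1}9^mKe^{-sm\bar\lambda}$. ∎

**Lemma 8 (Two classes).** *Consider two finite classes of unit vectors. Let $G$ and $\Delta$ be the matrices of inner products and squared distances between the classes. Suppose that $\kappa\ge1$ and $\gamma_2(G^{\circ n})\le2^{2\kappa-n}$ for all integers $n\ge2\kappa$. Then*
$$\gamma_2(e^{-\lambda\Delta})\le4^\kappa e^{-\lambda}\qquad\text{for all }\lambda>0.\tag{11}$$
*Moreover, if $1\le m\le\kappa$ is an integer and $L\ge13000\cdot36^m\kappa/m$, then some orthogonal MaxMin network of depth $L$ separates the classes with margin at least $\frac1{17}\sqrt{m/\kappa}$.*

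*Proof.* The hypothesis also holds for $n<2\kappa$, since $\gamma_2(G^{\circ n})\le1$. Summing it in the expansion
$$e^{-\lambda\Delta}=e^{-2\lambda}\sum_{n\ge0}\frac{(2\lambda)^n}{n!}G^{\circ n}$$
gives (11).

Let $t=m/(18\kappa)$, and set $w_i=\pm\sqrt t/2$ according to the class. On the two diagonal blocks, the left side of (9) is a squared distance matrix, which we put into $S$. On the other two blocks it is $\Delta-t$ or its transpose, and we apply Lemma 7 with $K=4^\kappa$ and $s=1$. In total,
$$\gamma_2(E)\le4t\,(36e^{-9})^\kappa\le\frac t{32},\qquad\frac{\gamma_2^+(S)}L\le\frac{21\cdot36^m}{L}\le\frac t{32}.$$
Lemma 6 gives error at most $\sqrt t/4$. The margin is therefore at least $\sqrt t/4\ge\frac1{17}\sqrt{m/\kappa}$. ∎

### B.3 Proof of Theorem 2

If only one label occurs, a constant network suffices. Otherwise, let $G$ be the matrix of inner products between the two classes.

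We have $\log(1/\mu^2)=\alpha-\log(6e)\ge\alpha/2$, so $\mu^{2k}\le N^{-1/2}$. The $\gamma_2$ norm of a matrix is at most its largest row norm. Hence, for $n\ge2k$,
$$\gamma_2(G^{\circ n})\le\sqrt N\mu^n\le\mu^{n-2k}\le2^{2k-n}.$$
Thus Lemma 8 applies to the data with $\kappa=k$.

Let $m=\lfloor\min\{k,(\log L)/15\}\rfloor$. Then $m\ge1$, $36^m\le L^{1/4}$ and $m\ge\min\{k,\log L\}/30$.

**MaxMin alone.** If $L\ge10^7k^2$, then $L^{3/4}\ge13000k$. Lemma 8 gives radius at least $\frac1{17}\sqrt{m/k}$.

**With a cosine layer.** Let $\lambda_0=k/m\ge1$. For $\omega\sim\mathcal N(0,2\lambda_0I)$ and an independent uniform phase $\theta$ (Rahimi & Recht, 2007),
$$\mathbb E\big[2\cos(\langle\omega,x\rangle+\theta)\cos(\langle\omega,x'\rangle+\theta)\big]=e^{-\lambda_0\|x-x'\|^2}.$$
By (F), there are finitely many $(\omega_l,\theta_l)$, with probabilities $\nu_l$, that reproduce these identities on the data and satisfy $\sum_l\nu_l\omega_l\omega_l^\top=2\lambda_0I$.

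Define $\phi(x)=\big(\sqrt{2\nu_l}\cos(\langle\omega_l,x\rangle+\theta_l)\big)_l$. The $\phi(x_i)$ are unit vectors, and their inner products between the classes form the matrix $G'=e^{-\lambda_0\Delta}$. By (11), for $n\ge2m$,
$$\gamma_2(G'^{\circ n})\le4^ke^{-n\lambda_0}=4^ke^{-2k}e^{-(n-2m)\lambda_0}\le2^{2m-n}.$$
Thus Lemma 8 applies to the features with $\kappa=m$. Since $L-1\ge13000L^{1/4}$, it gives a 1-certified network of depth $L-1$ with margin at least $1/17$ on them.

Assign the multiplier $2\nu_l$ to the $l$th cosine unit. For the composed network, the left side of (1) is then at most $\sum_l2\nu_l\langle\omega_l,\xi\rangle^2=4\lambda_0\|\xi\|^2$. Its radius is at least $\frac1{34}\sqrt{m/k}$.

Both claims follow because $34\sqrt{30}<200$. ∎

### B.4 Proof of Theorem 4, part 2

Let $F$ be 1-Lipschitz on the unit ball. Set
$$h=\varepsilon/5,\qquad m=\lfloor(\log L)/15\rfloor,\qquad\Lambda^2=32(4+d/m).$$
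We have $36^m\le L^{1/4}$ and $d/\varepsilon\ge8$. For a large enough absolute exponent $C$, the condition $L\ge(d/\varepsilon)^C$ therefore ensures
$$e^m\ge576/h^4,\qquad L\ge90\cdot36^m\Lambda^2/h^4.\tag{12}$$

Take a finite $(h/\Lambda)$-net $\{x_i\}$ of the ball. Give $x_i$ the level $n_i=\lfloor F(x_i)/h\rfloor$ and the target $w_i=hn_i/\Lambda$. At most $3/h$ levels occur. We build (9) on each of the at most $9/h^2$ blocks given by a pair of levels $(n,n')$.

**Near levels.** If $|n-n'|\le1$, put the block of $\Delta$ into $S$. Over all such blocks, the remainder is $-(h/\Lambda)^2\,\mathbf 1\{|n_i-n_j|=1\}$. The indicator equals $\langle e_{n_i},e_{n_j-1}+e_{n_j+1}\rangle$ for standard basis vectors $e_n$. So the remainder has $\gamma_2$ at most $\sqrt2\,h^2/\Lambda^2$.

**Far levels.** If $|n-n'|\ge2$, the two levels are at distance at least $\delta:=h|n-n'|/2$, and so $\delta\le2$. The block equals $\Delta-t$ with $t=4\delta^2/\Lambda^2$. By (8), Lemma 7 applies with $K=2\cdot2^{d/4}$ and $s=\delta^2/4$. The error of this block has $\gamma_2$ at most
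$$\frac{64}{\Lambda^2}\,9^m2^{d/4}e^{-m\Lambda^2/32}=\frac{64}{\Lambda^2}\,9^m2^{d/4}e^{-4m-d}\le\frac{64}{\Lambda^2}e^{-m}.$$

The resulting $S$ has zero diagonal. Summing over the blocks and using (12),
$$\gamma_2(E)\le(\sqrt2+1)\frac{h^2}{\Lambda^2},\qquad\frac{\gamma_2^+(S)}L\le\frac{90\cdot36^m}{h^2L}\le\frac{h^2}{\Lambda^2}.$$
Lemma 6 gives an orthogonal MaxMin network $f$ with $|f(x_i)-w_i|\le2h/\Lambda$. Thus $|\Lambda f-F|\le3h$ on the net.

The function $\Lambda f-F$ is $2\Lambda$-Lipschitz, so $|\Lambda f-F|\le5h=\varepsilon$ on the whole ball. The network $\Lambda f$ is $\Lambda$-certified, and $\Lambda=O(\sqrt{1+d/\log L})$. ∎

## C Complexity of the libraries

We prove Lemma 1. Every map in $\mathcal M^\circ$ is 1-Lipschitz and sends the unit ball into itself. Fix an $\eta/4$-net of the ball with at most $(12/\eta)^g$ points. Two such maps that are $\eta/2$-close on the net are $\eta$-close on the ball.

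**Arbitrary activations.** Partition the ball into at most $(12/\eta)^g$ cells of diameter at most $\eta/2$. Record the cell that contains the image of each net point. This gives
$$H(\eta)\le(12/\eta)^g\,g\log(12/\eta)\le(12/\eta)^{2g}.$$
For the stated values of $g$, this is at most $\sqrt N$.

**Circuits.** We use the Karpinski–Macintyre bound (Anthony & Bartlett, 1999, Theorem 8.14): a family of Boolean functions with $W$ real parameters, computed with $t$ arithmetic operations, exponentials and comparisons, has VC dimension $O(t^2W^2)$.

Let $P\le N^{1/11}$ bound the circuit size. There are $e^{O(P\log P)}$ wiring diagrams. Fix one, and treat its real constants together with $p$ and $s$ as parameters. The tests
$$(u,j,a)\mapsto\mathbf 1\big\{\sigma_j(p+su)-\sigma_j(p)>sa\big\}$$
use $O(P)$ parameters and operations, so they form a class of VC dimension $O(P^4)$.

Let $u$ range over the net, $j$ over $[g]$, and $a$ over a grid in $[-1,1]$ of spacing at most $\eta/(2\sqrt g)$. There are $\exp(O(P\log(2/\eta)))$ such triples. Maps with the same test outcomes are $\eta/2$-close on the net. By Sauer's lemma,
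$$H(\eta)=O\big(P^5\log(2/\eta)\big)=O\big(N^{5/11}\log N\big),$$
which is at most $\sqrt N$ for large $N$. ∎
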